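# Finite orders of convergence of smooth iterative methods for nonlinear systems are weak Perron numbers

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which numbers can be the order of a smooth iteration in finite dimension, and how many derivatives decide that order. The iteration map is assumed to be $C^\infty$ near a fixed point in $\mathbb R^d$, or holomorphic near a fixed point in $\mathbb C^d$. Its order $\tau$ is the supremum of the exponents, per step, in multi-step error bounds valid on a whole ball. If $\tau$ is finite, then it is a weak Perron number of degree at most $d$, that is, an algebraic integer of degree at most $d$ with no conjugate of larger modulus. The exact exponent of $n$ steps lies between $\tau^{n-d+1}$ and $\tau^n$, and the Taylor polynomial of degree $\lfloor\tau^d\rfloor$ determines $\tau$. Both statements are sharp. Over all finite dimensions, the finite orders of Newton's method at simple solutions of smooth systems are exactly the weak Perron numbers $\ge2$. Examples show that the arithmetic restriction fails without smoothness and in infinite dimension.

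**Keywords** Newton-type method · Order of convergence · Local convergence · Perron number · Valuation

**Mathematics Subject Classification** 65H10 · 41A25 · 32H50 · 13A18

## 1 Introduction

Let $F:\Omega\subseteq\mathcal B_1\to\mathcal B_2$ be a differentiable operator between Banach spaces, and let $\alpha^*$ be a solution of

$$F(x)=0 \tag{1.1}$$

which is simple, meaning that $F'(\alpha^*)$ is invertible. Cordero et al. [6] proposed the method

$$\beta_n=\alpha_n-F'(\alpha_n)^{-1}F(\alpha_n),\qquad \gamma_n=\varphi(\alpha_n,\beta_n),\qquad \alpha_{n+1}=\gamma_n-F'(\beta_n)^{-1}F(\gamma_n). \tag{1.2}$$

For smooth systems, they showed by Taylor expansion that an inner step $\varphi$ of order $p$ yields order at least $p+2$. Argyros and George [1] obtained a convergence ball for (1.2) without using higher derivatives of $F$. They leave the order on a given equation to be found from the computational order of convergence (COC)

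$$\frac{\ln(e_{n+2}/e_{n+1})}{\ln(e_{n+1}/e_n)},\qquad e_n=\|\alpha_n-\alpha^*\|,$$

or from a variant of it (see also [12]). For systems, neither a one-step expansion nor the COC need reveal the order.

*Example 1.1* Let $F(x,y)=(x-y^2,\ y-x^3)$ and $\alpha^*=0$. The Newton iterate $(x_+,y_+)$ of $(x,y)$ satisfies

$$x_+=-y^2+2yy_+,\qquad y_+=-2x^3+3x^2x_+ .$$

Start from $(t,t)$ and let $t\to0$. The successive errors have the exact sizes $t,t^2,t^6,t^{12},t^{36},\dots$. Hence the successive values of the COC tend to $4,\frac32,4,\frac32,\dots$. The best exponent for one step is $2$, whereas the exponent gained per step in the long run is $\sqrt6$.

We therefore allow error bounds over several steps. For an iteration $\alpha_{n+1}=\Phi(\alpha_n)$ with fixed point $\alpha^*$, define its *order* by

$$\tau(\Phi)=\sup\Big\{p>0:\ \|\Phi^k(x)-\alpha^*\|=O\big(\|x-\alpha^*\|^{p^k}\big)\text{ as }x\to\alpha^*,\text{ for some }k\ge1\Big\}. \tag{1.3}$$

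Here $\Phi^k$ is the $k$th iterate of $\Phi$. Like the error bounds in a ball convergence theorem, (1.3) describes the worst case over all nearby initial points.

We call a map *smooth* if it is $C^\infty$ in the real case and holomorphic in the complex case. A *weak Perron number* is a real algebraic integer $\tau\ge1$ whose conjugates all have modulus at most $\tau$. For smooth $\Phi$ on $\mathbb R^d$ or $\mathbb C^d$ with finite order $\tau$, we prove the following.

- The order is a weak Perron number of degree at most $d$. In particular, it is never transcendental, it is never a fraction such as $5/2$, and in each dimension only finitely many orders lie below a given bound.
- The exact exponent of $n$ steps lies in $[\tau^{n-d+1},\tau^n]$. As a result, the order of a rational iteration with rational data can be computed exactly.
- Derivatives of $\Phi$ of order greater than $\tau^d$ have no influence on $\tau$. Perturbations of size $O(\|x-\alpha^*\|^{\tau^d})$, however irregular, cannot lower it.

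These results apply to (1.2) in finite dimension whenever $F$ and $\varphi$ are smooth and $\varphi(\alpha^*,\alpha^*)=\alpha^*$. Conversely, every weak Perron number $\ge2$ is the order of Newton's method on some polynomial system.

Algebraic orders are familiar from methods with memory [16]. They also arise as spectral radii when a system of monomial error inequalities is given in advance [15]. No such structure is assumed here.

The closest earlier work is in holomorphic dynamics, where $\tau$ is called the asymptotic attraction rate. For dominant superattracting germs in dimension two, Favre and Jonsson [10] proved that $\tau$ is a quadratic integer. They also showed that the exponent of $n$ steps is at least $\delta\tau^n$, with $\delta>0$ depending on the germ. Gignac and Ruggiero [11] proved that in this setting the exponents eventually satisfy a linear recurrence. For the related problem of degree growth, Dang and Favre [7] proved algebraicity for polynomial maps under a spectral gap hypothesis, while rational maps can have transcendental growth rates [2].

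We take from [10] the idea of finding an invariant valuation and examining its values. We apply it to an iteration carrying an artificial error of size $\|x\|^T$, and then vary $T$. We know of no earlier proof of the first statement above for $d\ge3$, or of the sharp bounds in the other two for $d\ge2$.

Section 2 contains the theorems and their proofs. Section 3 gives examples, including those that establish sharpness.

## 2 Local convergence analysis

Let $\Phi$ be smooth near its fixed point $\alpha^*=0$ in $\mathbb R^d$ or $\mathbb C^d$, and write $\tau=\tau(\Phi)$. Let $q_n\in\{1,2,\dots,\infty\}$ be the lowest degree occurring in the Taylor series of $\Phi^n$. Then $\|\Phi^n(x)\|=O(\|x\|^q)$ holds exactly when $q\le q_n$. Hence

$$\tau=\sup_{n\ge1}q_n^{1/n}. \tag{2.1}$$

Put $R=\mathbb C[x_1,\dots,x_d]$, $\mathfrak m=(x_1,\dots,x_d)$ and $\mathbb N=\{0,1,\dots\}$. By a *valuation* we mean a function $\nu:R\to[0,\infty]$ that vanishes on nonzero constants and satisfies

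$$\nu(0)=\infty,\qquad \nu(gh)=\nu(g)+\nu(h),\qquad \nu(g+h)\ge\min\{\nu(g),\nu(h)\}.$$

Nonzero polynomials are allowed to have infinite value. If exactly one term of a sum has the least value, then the sum has that value. For an ideal $\mathfrak a$, let $\nu(\mathfrak a)$ be the least value on $\mathfrak a$, which is also the least value on any set of generators.

The order of vanishing at $0$ is a valuation, denoted by $\operatorname{ord}$. Inequalities between valuations are understood pointwise. If $0<\nu(\mathfrak m)<\infty$, then $\nu\ge\nu(\mathfrak m)\operatorname{ord}$, and $\nu(g)=0$ whenever $g(0)\ne0$. The set

$$\mathcal V=\{\nu:\nu(\mathfrak m)=1\}$$

is compact in the topology of pointwise convergence.

For $t>0$, the *Gauss extension* of $\nu$ with weight $t$ is the valuation on $R[y_1,\dots,y_d]$ given by

$$\sum_\kappa g_\kappa y^\kappa\longmapsto\min_\kappa\{\nu(g_\kappa)+|\kappa|t\}.$$

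We use two published results from algebraic geometry.

$(\mathcal A)$ *Let $\mathfrak a_1,\dots,\mathfrak a_l\subseteq\mathfrak m$ be ideals, each containing a power of $\mathfrak m$. There are a set $\Delta\subseteq\mathcal V$, homeomorphic to a compact polyhedron, and a continuous retraction $r:\mathcal V\to\Delta$ such that*

$$r(\nu)\le\nu,\qquad r(\nu)(\mathfrak a_i)=\nu(\mathfrak a_i)\qquad(\nu\in\mathcal V,\ 1\le i\le l).$$

*For each $\mu\in\Delta$ there are positive numbers $w_1,\dots,w_e$, with $e\le d$, such that $\mu(R\setminus\{0\})\subseteq\mathbb Nw_1+\dots+\mathbb Nw_e$.*

See [4, Sect. 1] and [13, Sects. 3–4]. The set $\Delta$ is the dual complex of a log resolution of $\mathfrak m\mathfrak a_1\cdots\mathfrak a_l$ that is an isomorphism away from the origin. Its points are the normalized monomial valuations in local equations of the exceptional components, and the $w_i$ are their weights.

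$(\mathcal B)$ *Let $0\neq g\in R$, and let $\pi:X\to\mathbb C^d$ be a log resolution of $g$. For rational $\gamma>0$, consider the multiplier ideal*

$$\mathcal J(g^\gamma)=\pi_*\mathcal O_X\big(K_{X/\mathbb C^d}-\lfloor\gamma\,\pi^*\operatorname{div}g\rfloor\big)\subseteq R.$$

*Then $g^k\in\mathcal J(g^{k/\ell})^\ell$ for all positive integers $k$ and $\ell$.*

This is the subadditivity theorem of [8], combined with $\mathcal J(g^k)=(g^k)$.

**Lemma 2.1** *Every continuous map $\Theta:\mathcal V\to\mathcal V$ has a fixed point.*

*Proof* We use a homotopy of the kind introduced in [3]. For $1\le t\le\infty$, put

$$H_t(\nu)(g)=\min_\kappa\{\nu(\partial^\kappa g)+|\kappa|t\},\qquad\text{where }0\cdot\infty=0 .$$

For finite $t$ this is the Gauss extension evaluated at $g(x+y)$, so $H_t(\nu)\in\mathcal V$. Only finitely many $\kappa$ matter, so $H_t(\nu)$ is continuous in $(t,\nu)$. Moreover, $H_\infty(\nu)=\nu$ and $H_1(\nu)=\operatorname{ord}$. Thus $\mathcal V$ is contractible, and so is each of its retracts.

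For a finite set $E\subset\mathfrak m$ and an integer $M\ge1$, consider the closed set

$$Z(E,M)=\big\{\nu\in\mathcal V:\ \min\{\nu(g),M\}=\min\{(\Theta\nu)(g),M\}\text{ for all }g\in E\big\}.$$

Apply $(\mathcal A)$ to the ideals $(g)+\mathfrak m^M$, $g\in E$. By the Lefschetz theorem, $r\circ\Theta$ has a fixed point on the contractible polyhedron $\Delta$. That point lies in $Z(E,M)$.

The nonempty compact sets $Z(E,M)$ decrease as $E$ and $M$ increase. They therefore have a common point, which is fixed by $\Theta$. □

For real $T\ge1$, let $f$ be a Taylor polynomial of $\Phi$ to any order $\ge T$. For valuations with $0<\nu(\mathfrak m)<\infty$, define

$$(\Psi_T\nu)(g)=\min_\kappa\big\{\nu\big((\partial^\kappa g)\circ f\big)+|\kappa|\,T\,\nu(\mathfrak m)\big\}. \tag{2.2}$$

This is the value of $g(f(x)+y)$ under the Gauss extension with weight $T\nu(\mathfrak m)$. Hence $\Psi_T\nu$ is a valuation. It describes one step of the iteration with a generic error $y$ of size $\|x\|^T$.

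If a polynomial map $h$ vanishes to order at least $T$, then the substitution $y\mapsto y+h(x)$ preserves this Gauss extension. Consequently, $\Psi_T$ depends only on the Taylor coefficients of $\Phi$ of degree less than $T$.

The map $\Psi_T$ is order preserving and positively homogeneous. It satisfies

$$(\Psi_T\nu)(\mathfrak m)\ge\nu(\mathfrak m),\qquad \Psi_T\nu\le T\nu(\mathfrak m)\operatorname{ord}. \tag{2.3}$$

For the second inequality, choose $\kappa$ in (2.2) with $|\kappa|=\operatorname{ord}g$ and $\partial^\kappa g(0)\ne0$.

When $\nu(\mathfrak m)\ge1$, every term in (2.2) with $\kappa\ne0$ is at least $T$. Induction on $n$ then gives

$$\min\{\nu(g\circ f^n),T\}\le(\Psi_T^n\nu)(g)\le\nu(g\circ f^n)\qquad(\nu\in\mathcal V). \tag{2.4}$$

Put $b_n(T)=(\Psi_T^n\operatorname{ord})(\mathfrak m)$. Taking $f$ to sufficiently high order in (2.4), we get

$$\min\{q_n,T\}\le b_n(T)\le q_n. \tag{2.5}$$

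**Lemma 2.2** *For each $T\ge1$ there are $\nu\in\mathcal V$, finite on $R\setminus\{0\}$, and a number $\lambda(T)\in[1,T]$ such that*

$$\Psi_T\nu=\lambda(T)\nu,\qquad \lambda(T)^{n+1}/T\le b_n(T)\le\lambda(T)^n\quad(n\ge1). \tag{2.6}$$

*The function $\lambda$ is continuous and non-decreasing, and $\lambda(T)\to\tau$ as $T\to\infty$.*

*Proof* Apply Lemma 2.1 to $\nu\mapsto\Psi_T\nu/(\Psi_T\nu)(\mathfrak m)$. This gives $\nu\in\mathcal V$ with $\Psi_T\nu=\lambda\nu$. By (2.3), $1\le\lambda\le T$ and

$$\operatorname{ord}\le\nu\le(T/\lambda)\operatorname{ord}.$$

Applying $\Psi_T^n$ and evaluating at $\mathfrak m$ proves (2.6). In particular, $\lambda(T)=\lim b_n(T)^{1/n}$ does not depend on the choice of $\nu$.

For $T\le T'$ we have $\Psi_T\le\Psi_{T'}\le(T'/T)\Psi_T$. Hence

$$\lambda(T)\le\lambda(T')\le(T'/T)\lambda(T),$$

which proves monotonicity and continuity. Finally, (2.1), (2.5) and (2.6) give $\min\{q_n,T\}^{1/n}\le\lambda(T)\le\tau$ for every $n$. Thus $\lambda(T)\to\tau$. □

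**Lemma 2.3** *If $\lambda(T)^d<T$, then $\lambda(T)=\tau$. Consequently,*

$$\min\{\tau,T^{1/d}\}\le\lambda(T)\le\tau\qquad(T\ge1). \tag{2.7}$$

*Proof* Suppose that $\lambda=\lambda(T)$ satisfies $\lambda^d<T$, and take $\nu$ from Lemma 2.2. Number the coordinates so that $\nu(x_1)=1$, and put $u_k=x_1\circ f^k$. For $k\le d$ we have $(\Psi_T^k\nu)(x_1)=\lambda^k<T$. So (2.4) yields

$$\nu(u_k)=\lambda^k,\qquad 0\le k\le d. \tag{2.8}$$

The $d+1$ polynomials $u_0,\dots,u_d$ satisfy a nontrivial polynomial relation. Two distinct monomials in that relation must have the same value. By (2.8), $\lambda$ is therefore a root of a nonzero integer polynomial.

Thus the continuous function $\lambda$ takes only countably many values on the open set $\{T>1:\lambda(T)^d<T\}$. It is therefore constant on each component of this set. A finite right endpoint of a component would itself belong to the set, by continuity, which is impossible. So each component is unbounded, and the constant equals $\lim_{T\to\infty}\lambda(T)=\tau$. □

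The next lemma adapts an argument of Ein, Lazarsfeld and Smith [9].

**Lemma 2.4** *Let $\nu$ be as in Lemma 2.2. For an integer $M\ge1$, put $\mathfrak a_M=\{g\in R:\nu(g)\ge M\}$. Every valuation $\mu$ with $\mu(\mathfrak a_M)\ge M$ satisfies*

$$\mu\ge\frac{M}{M+dT}\,\nu .$$

*Proof* By (2.2), $(\Psi_T\nu)(\partial_jg)\ge(\Psi_T\nu)(g)-T$. Since $\lambda(T)\ge1$, it follows that $\nu(\partial_jg)\ge\nu(g)-T$. Extend $\nu$ to rational functions. Then

$$\nu(\partial_jh/h)\ge-T\qquad\text{for every rational function }h\ne0. \tag{2.9}$$

Let $0\ne g\in\mathfrak m$, and take $\pi:X\to\mathbb C^d$ as in $(\mathcal B)$. Since $\pi$ is proper, $\nu$ has a center on $X$. Choose a closed point in the closure of this center. On its local ring, $\nu$ is nonnegative and vanishes on units. Choose regular parameters $z_1,\dots,z_d$ there such that $g\circ\pi$ and $J=\det(\partial x/\partial z)$ are monomials times units.

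We have $\det(z_i^{-1}\partial z_i/\partial x_j)=(Jz_1\cdots z_d)^{-1}$. Hence (2.9) gives

$$\nu(Jz_1\cdots z_d)\le dT.$$

Write $g\circ\pi$ as a unit times $\prod z_i^{m_i}$. If $h\in\mathcal J(g^\gamma)$, then $(h\circ\pi)J$ is divisible by $\prod z_i^{\lfloor\gamma m_i\rfloor}$. Therefore

$$\nu(h)\ge\gamma\nu(g)-\nu(Jz_1\cdots z_d)\ge\gamma\nu(g)-dT.$$

For large $k$, set $\ell=\lfloor k\nu(g)/(M+dT)\rfloor$. The last inequality shows that $\mathcal J(g^{k/\ell})\subseteq\mathfrak a_M$. By $(\mathcal B)$, $g^k\in\mathfrak a_M^\ell$, so $k\mu(g)\ge\ell M$. Letting $k\to\infty$ proves the claim for $g$. For $g\notin\mathfrak m$ it is trivial. □

We can now prove the main result.

**Theorem 2.5** *Let $\Phi$ be smooth near a fixed point $\alpha^*$ in $\mathbb R^d$ or $\mathbb C^d$, and let $\tau$ be its order (1.3).*

*(a) If $\tau<\infty$, then $\tau$ is a weak Perron number of degree at most $d$.*

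*(b) The order is finite if and only if $q_d$ is finite. In that case*

$$\tau^{\,n-d+1}\le q_n\le\tau^{\,n}\qquad\text{for all }n\ge1. \tag{2.10}$$

*(c) Let $T\ge1$, and let $\widetilde\Phi$ be any map satisfying $\|\widetilde\Phi(x)-\Phi(x)\|\le C\|x-\alpha^*\|^T$ near $\alpha^*$. Then*

$$\tau(\widetilde\Phi)\ge\min\{\tau,T^{1/d}\}. \tag{2.11}$$

*If, in addition, $\widetilde\Phi$ is smooth and $T>\tau^d$, then $\tau(\widetilde\Phi)=\tau$.*

*Proof* We may assume that $\alpha^*=0$.

(a) Fix $T>\tau^d$. By (2.7), $\lambda(T)=\tau$. Take $\nu$ and $u_k=x_1\circ f^k$, $k\ge0$, as in the proof of Lemma 2.3. We first find an approximate relation between consecutive $u_k$. We then use it to place all powers of $\tau$ in one finitely generated semigroup.

*Step 1: an error equation.* Give the variable $X_k$ the weight $\tau^k$. Below, "homogeneous" and $\deg$ refer to these weights. By (2.8), every nonzero homogeneous $G\in\mathbb C[X_0,\dots,X_d]$ satisfies

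$$\nu(G(u_0,\dots,u_d))\ge\deg G.$$

Call $G$ a *relation* if this inequality is strict. The lowest homogeneous part of an algebraic dependence among $u_0,\dots,u_d$ is a relation.

Let $s$ be least such that $\mathbb C[X_0,\dots,X_s]$ contains a relation. No monomial is a relation, so $1\le s\le d$. The irreducible factors of a relation are homogeneous, and at least one of them is a relation. Hence there is an irreducible homogeneous $P\in\mathbb C[X_0,\dots,X_s]$ such that

$$\nu(Q)>D,\qquad\text{where }Q=P(u_0,\dots,u_s),\quad D=\deg P. \tag{2.12}$$

By the choice of $s$, $P$ involves $X_s$. Since $P$ is irreducible and is not a monomial, $X_s$ does not divide $P$.

We claim that $P$ also involves $X_0$. Suppose instead that $P=G(X_1,\dots,X_s)$. Then $G(X_0,\dots,X_{s-1})$ is homogeneous of degree $D/\tau$ and is not a relation. So $g=G(u_0,\dots,u_{s-1})$ satisfies $(\Psi_T\nu)(g)=\tau\nu(g)=D$.

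For $k<s$, the Gauss value of $u_k(f(x)+y)-u_{k+1}(x)$ is at least $T>\tau^{k+1}$. Thus $g(f(x)+y)-Q(x)$ has Gauss value greater than $D$. By (2.12), this gives $(\Psi_T\nu)(g)>D$, a contradiction. The claim follows.

*Step 2: passage to a monomial valuation.* Choose an integer $M>\tau^d$ so large that $\theta=M/(M+dT)$ satisfies $\theta\nu(Q)>D$. Apply $(\mathcal A)$ to $\mathfrak a_M$ and to the ideals $(u_k)+\mathfrak m^M$, $k<s$. Put $\mu=r(\nu)$. Using Lemma 2.4, we obtain

$$\theta\nu\le\mu\le\nu,\qquad\mu(u_k)=\tau^k\quad(0\le k<s). \tag{2.13}$$

By (2.4), $\nu(Q\circ f^n)\ge\tau^n\nu(Q)$. Hence

$$\mu\big(P(u_n,\dots,u_{n+s})\big)=\mu(Q\circ f^n)>\tau^nD\qquad(n\ge0). \tag{2.14}$$

*Step 3: propagation.* We prove by induction on $n$ that

$$\mu\big(G(u_n,\dots,u_{n+s-1})\big)=\tau^n\deg G \tag{2.15}$$

for every nonzero homogeneous $G\in\mathbb C[X_0,\dots,X_{s-1}]$. For $n=0$, (2.13) and the minimality of $s$ give

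$$\deg G\le\mu(G(u_0,\dots,u_{s-1}))\le\nu(G(u_0,\dots,u_{s-1}))=\deg G.$$

Assume (2.15) for $n$. Write $P=\sum_jP_j(X_0,\dots,X_{s-1})X_s^j$, where $P_0\ne0$, and put $\varepsilon=\mu(u_{n+s})-\tau^{n+s}$. After substitution of $u_n,\dots,u_{n+s}$, the term with $j=0$ has value $\tau^nD$. Each other term with $P_j\ne0$ has value $\tau^nD+j\varepsilon$.

If $\varepsilon\ne0$, the least of these values occurs only once and is at most $\tau^nD$. This contradicts (2.14). Therefore $\mu(u_{n+s})=\tau^{n+s}$, and

$$\mu\big(A(u_n,\dots,u_{n+s})\big)\ge\tau^n\deg A \tag{2.16}$$

for every nonzero homogeneous $A\in\mathbb C[X_0,\dots,X_s]$.

Suppose that (2.15) fails at $n+1$ for some $G$. Then (2.16) is strict for $G^+=G(X_1,\dots,X_s)$. Since $P$ involves $X_0$, it does not divide $G^+$. By Gauss's lemma, $P$ and $G^+$ are coprime in $\mathbb C(X_0,\dots,X_{s-1})[X_s]$. Clearing denominators in a Bézout identity and taking a homogeneous component, we get

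$$0\ne N=AP+BG^+\in\mathbb C[X_0,\dots,X_{s-1}],$$

where $A$, $B$ and $N$ are homogeneous and each nonzero summand has degree $\deg N$.

Inequality (2.16) is strict for both $P$ and $G^+$, so it is strict for $N$. This contradicts (2.15) at $n$ and completes the induction.

*Step 4: arithmetic.* Take $G=X_0$ in (2.15). By $(\mathcal A)$,

$$\tau^n=\mu(u_n)\in\mathbb Nw_1+\dots+\mathbb Nw_e\qquad(n\ge0),$$

where $w_i>0$ and $e\le d$. Thus $\mathbb Z[\tau]$ is a subgroup of a free abelian group of rank at most $d$. So $\tau$ is an algebraic integer of degree at most $d$.

Let $\sigma:\mathbb Q(\tau)\to\mathbb C$ be a field embedding, and extend it to a $\mathbb Q$-linear map $L$ on the $\mathbb Q$-span of the $w_i$. Writing $\tau^n=\sum n_iw_i$ with $n_i\in\mathbb N$, we find

$$|\sigma(\tau)|^n=\Big|\sum_in_iL(w_i)\Big|\le\Big(\max_i\frac{|L(w_i)|}{w_i}\Big)\tau^n .$$

Letting $n\to\infty$ gives $|\sigma(\tau)|\le\tau$.

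(b) Suppose that $\tau<\infty$, and take $T=\tau^d$. By (2.7), $\lambda(T)=\tau$. Then (2.5) and (2.6) give $q_n\ge\tau^{n+1-d}$, and (2.1) gives $q_n\le\tau^n$.

If $\tau=\infty$, the same inequalities give $q_d\ge\lambda(T)^{d+1}/T\ge T^{1/d}$ for every $T$. Hence $q_d=\infty$.

(c) Fix $n$ and $0<q<b_n(T)$. We claim that $\|\widetilde\Phi^n(x)\|\le\|x\|^q$ near $0$. Suppose that this fails along a sequence of nonzero points $x^{(j)}\to0$. Taking limits along a fixed free ultrafilter, define

$$\mu_k(g)=\lim_j\frac{\ln|g(\widetilde\Phi^k(x^{(j)}))|}{\ln\|x^{(j)}\|}\in[0,\infty],\qquad 0\le k\le n.$$

These are valuations, with $\mu_0(\mathfrak m)=1$ and $\mu_n(\mathfrak m)\le q$. Since $\widetilde\Phi(z)=f(z)+O(\|z\|^T)$, Taylor's formula for $g$ gives

$$\mu_{k+1}(g)\ge\min_\kappa\big\{\mu_k((\partial^\kappa g)\circ f)+|\kappa|T\mu_k(\mathfrak m)\big\}.$$

Starting from $\mu_0\ge\operatorname{ord}$, induction yields $\mu_k\ge\Psi_T^k\operatorname{ord}$. Thus $\mu_n(\mathfrak m)\ge b_n(T)>q$, a contradiction.

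The claim shows that $\tau(\widetilde\Phi)\ge b_n(T)^{1/n}$ for all $n$. Hence $\tau(\widetilde\Phi)\ge\lambda(T)$, and (2.11) follows from (2.7).

Finally, let $\widetilde\Phi$ be smooth and $T>\tau^d$. The two maps have the same Taylor coefficients in degrees less than $T$. They therefore have the same $\Psi_T$ and the same $\lambda(T)=\tau$. Since $\lambda(T)^d<T$, Lemma 2.3 applied to $\widetilde\Phi$ gives $\tau(\widetilde\Phi)=\tau$. □

For the converse we need a way to read off the order. Let $I$ be a finite or countable set, and work in $\ell^\infty(I)$. Fix weights with $0<w_-\le w_i\le w_+<\infty$, and multi-indices $A_i=(A_{ij})_{j\in I}$ of bounded length $|A_i|$. Write $t^w\xi=(t^{w_i}\xi_i)_{i\in I}$.

**Lemma 2.6** *Let $\lambda>1$.*

*(a) Suppose that*

$$t^{-\lambda w_i}\Phi_i(t^w\xi)=c_i\xi^{A_i}+o(1)\qquad(t\downarrow0),$$

*uniformly in $i$ and for bounded $\xi$, where the $|c_i|$ are bounded above and away from zero. Then $\tau(\Phi)=\lambda$.*

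*(b) Suppose that $|A_i|\ge2$ and $\sum_jA_{ij}w_j=\lambda w_i$ for every $i$. Then Newton's method for $F_i(x)=x_i-x^{A_i}$ has order $\lambda$ at the simple solution $0$.*

*Proof* (a) Fix $n$. By induction, for small $t$ the numbers $t^{-\lambda^nw_i}(\Phi^n)_i(t^w\xi)$ are bounded when $\|\xi\|\le1$. They are bounded away from zero when all $\xi_i=1$.

Taking $t=\|x\|^{1/w_+}$, the first fact gives $\|\Phi^n(x)\|=O(\|x\|^{\lambda^nw_-/w_+})$. Hence $\tau(\Phi)\ge\lambda$.

By the second fact, no exponent greater than $\lambda^nw_+/w_-$ is valid for $\Phi^n$. If $p^k$ is a valid exponent for $\Phi^k$, then $p^{kj}$ is valid for $\Phi^{kj}$ for every $j$. Therefore $p\le\lambda$.

(b) The Newton iterate $z$ of $x$ solves $F'(x)z=F'(x)x-F(x)$. With $x=t^w\xi$ and $z=t^{\lambda w}\eta$, this becomes

$$\eta_i-\sum_jt^{(\lambda-1)w_j}\,\frac{\partial\xi^{A_i}}{\partial\xi_j}\,\eta_j=(1-|A_i|)\,\xi^{A_i}.$$

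The operator on the left tends to the identity in norm, uniformly for bounded $\xi$. So (a) applies with $c_i=1-|A_i|$. □

**Theorem 2.7** *For a real number $\lambda$, the following are equivalent.*

1. *$\lambda$ is the order of Newton's method at a simple solution of a smooth system in some finite dimension.*
2. *$\lambda$ is the order of Newton's method at a simple solution of a finite polynomial system with integer coefficients.*
3. *$\lambda$ is a weak Perron number and $\lambda\ge2$.*

*Proof* Clearly 2 implies 1. Newton's map has $q_1\ge2$, so Theorem 2.5 shows that 1 implies 3.

Assume 3. For $\lambda=2$, take $F(x)=x-x^2$. Now let $\lambda>2$. Every weak Perron number is the spectral radius of an irreducible nonnegative integer matrix (Lind [14]; see [5] for conjugates of maximal modulus). Let $v$ be a positive eigenvector of such a matrix, with largest entry $v_+$. The additive semigroup $S$ generated by the entries of $v$ satisfies $\lambda S\subseteq S$.

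Choose $H>0$ with $\lambda H\ge2H+v_+$. Let $w_1,\dots,w_d$ list the finite nonempty set $S\cap[H,2H+v_+)$.

Consider an element of $S$ that is at least $2H+v_+$, written as a sum of entries of $v$. Some partial sum lies in $[H,H+v_+)$, and the remainder is an element of $S$ greater than $H$. Repeating this splitting, we write the element as a sum of at least two of the $w_j$, with repetitions allowed.

In particular, $\lambda w_i=\sum_jA_{ij}w_j$ with $A_{ij}\in\mathbb N$ and $|A_i|\ge2$. Lemma 2.6(b) now gives 2. □

*Remark 2.8*

(a) The minimal polynomial of a weak Perron number $\le B$ of degree $\le d$ has coefficients bounded in terms of $B$ and $d$. So only finitely many orders $\le B$ occur for smooth iterations in dimension $d$. In particular, the infimum of the orders of any nonempty family of such iterations is attained.

(b) Let $\Phi$ be a rational map with rational coefficients, regular at a rational fixed point. Then each $q_n$ can be computed. If $q_d=\infty$, the order is infinite. Otherwise (2.10) gives

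$$q_n^{1/n}\le\tau\le q_n^{1/(n-d+1)}\qquad(n\ge d).$$

These intervals shrink to $\tau$. Eventually they contain just one of the finitely many weak Perron numbers $\le q_d$ of degree $\le d$. This is a terminating procedure for finding the exact order.

(c) Estimate (2.11) can be used under a hypothesis on the first derivative alone, in the spirit of [1]. In finite dimension, let $F_0$ be smooth with a simple zero $\alpha^*$. Let $F$ be $C^1$, with $F(\alpha^*)=0$ and

$$\|F'(x)-F_0'(x)\|=O(\|x-\alpha^*\|^{T-1}),\qquad T>1.$$

Form the maps (1.2) for $F$ and $F_0$ with the same smooth $\varphi$, where $\varphi(\alpha^*,\alpha^*)=\alpha^*$. They differ by $O(\|x-\alpha^*\|^T)$. If the method has order $\tau$ on $F_0$, it therefore has order at least $\min\{\tau,T^{1/d}\}$ on $F$.

(d) A method whose new iterate is a smooth function of the last $m$ iterates is an iteration in dimension $md$. Theorem 2.5 applies to it with $md$ in place of $d$. Updates that are not smooth at the solution, such as Broyden's, are not covered.

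(e) Particular sequences may converge faster than the worst case (1.3), and we make no assertion about the limit of the COC along an individual sequence. We also do not decide which weak Perron numbers of degree at most $d$ occur in dimension $d$ itself.

## 3 Numerical examples

The first two examples give exact irrational orders. The last two concern the sharpness of Theorem 2.5 and its hypotheses.

*Example 3.1* For the system of Example 1.1, Lemma 2.6(b) with $w=(\sqrt2,\sqrt3)$ confirms that Newton's method has order $\sqrt6$.

Now apply (1.2) with $\varphi(\alpha,\beta)=\beta-F'(\beta)^{-1}F(\beta)$, a choice considered in [1]. The order guaranteed by [6] is $6$. Let subscripts denote components. The new iterate $z$ solves

$$z_1-2\beta_2z_2=-2\beta_2\gamma_2+\gamma_2^2,\qquad z_2-3\beta_1^2z_1=-3\beta_1^2\gamma_1+\gamma_1^3.$$

Give $x$ and $y$ the weights $1$ and $(1+\sqrt{145})/12$. The terms of least weight are

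$$\beta\sim(-y^2,-2x^3),\qquad\gamma\sim(-4x^6,2y^6),\qquad z\sim(8x^3y^6,\ 12x^6y^4).$$

The weights form a positive eigenvector of $\begin{pmatrix}3&6\\6&4\end{pmatrix}$. By Lemma 2.6(a),

$$\tau=\frac{7+\sqrt{145}}2=9.5207\ldots$$

*Example 3.2* Let $F(x,y,z)=(x-yz,\ y-z^2,\ z-x^3)$. The exponent matrix is irreducible, with characteristic polynomial $\lambda^3-3\lambda-6$. By Lemma 2.6(b), the order of Newton's method at $0$ is its real root $2.355\ldots$. The polynomial is irreducible by Eisenstein's criterion, so the order has degree $3=d$.

*Example 3.3* For an integer $p\ge2$, let $\Phi(x)=(x_2,\dots,x_d,x_1^p)$ on $\mathbb R^d$. Then $q_n=p^{\lfloor n/d\rfloor}$ and $\tau=p^{1/d}$.

- For prime $p$, the order has degree exactly $d$.
- The upper bound in (2.10) is attained when $d$ divides $n$. The lower bound is attained when $d$ divides $n+1$.
- Deleting $x_1^p$ is a smooth perturbation with $T=\tau^d$, and it makes the order infinite. So the condition $T>\tau^d$ in Theorem 2.5(c) cannot be relaxed.
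- Adding $|x_1|^T$ to the last component, where $1\le T<p$, lowers the order to exactly $T^{1/d}$. So (2.11) is sharp.

*Example 3.4* For any real $\lambda>1$, Newton's method for the $C^1$ function $F(x)=x-|x|^\lambda$ has order $\lambda$ at $0$. The case $\lambda=3/2$ is a scalar analogue of the Hammerstein equation that motivates [1]. Since $3/2$ is not an algebraic integer, no smooth iteration in finite dimension has this order.

Finite dimension is also needed. Let $\lambda>2$ be any real number, and choose an integer $p>\lambda$. Starting from $w_1=1$, define

$$p_i=\begin{cases}2,&w_i\le1,\\ p,&w_i>1,\end{cases}\qquad w_{i+1}=\frac{\lambda w_i}{p_i}.$$

Then $\lambda/p\le w_i\le\lambda/2$ for all $i$. By Lemma 2.6(b), Newton's method for the polynomial operator $F_i(x)=x_i-x_{i+1}^{p_i}$ on $\ell^\infty$ has order exactly $\lambda$ at $0$.
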